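# A Sharp Minimax Theory for Multivariate Distributional Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of control in tabular Markov decision processes with rewards in $[0,1]^q$, when the objective depends on the law of the vector return. Errors are measured by a maximum mean discrepancy (MMD) with homogeneity exponent $c\in(0,2)$ and scale $\bar\kappa$. At effective horizon $\bar H$, evaluating one policy is known to take $\tilde O(\bar\kappa\bar H^{1+c}\varepsilon^{-2})$ samples per state in leading order. We show that control costs an additional factor $\min\{q,\bar H\}^{1-c/2}$. This many samples suffice to estimate the entire set of achievable return laws. With an additive $\tilde O(\bar H^2)$, they suffice to find a near-optimal policy for any MMD-Lipschitz objective, concave or not. For energy kernels the factor is necessary up to logarithms, even for one known expected utility. For Lipschitz utilities of the vector return it disappears, and the number of objectives enters only logarithmically. The upper bounds follow from a chaining theorem in which the memory of a streaming algorithm replaces metric entropy. The results cover discounted and fixed-horizon returns.

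## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return so that decisions can depend on more than its mean (Bellemare et al., 2023). With vector rewards, this law also describes how several objectives vary together (Wiltzer et al., 2024). The statistics of *evaluation* are now well understood. A scalar return law is no harder to estimate than its mean (Rowland et al., 2024; Peng et al., 2024). Kaya and Hashemi (2026) obtain sharp MMD rates for vector returns, in which the dimension enters only through the scale of the kernel. They leave control open.

Control raises a new difficulty. A good policy for a nonlinear objective must remember its accumulated reward. It also steers this $q$-dimensional memory, and can steer it toward values at which the samples are misleading. A union bound over the memory costs a factor $q$, while fresh samples at every step cost a factor $\bar H$. We show that both are wasteful, but that a fractional power of the smaller one must be paid.

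The argument has three steps. First, we approximate a utility by automata at dyadic accuracies and show that the difference of two successive value functions has small total variance along near-optimal trajectories. Second, we build small automata for vector returns and reduce general objectives to expected utilities. Third, we construct a hard process in which the policy records a codeword in its return and is later challenged on one bit.

**Related work.** Pires et al. (2025) develop dynamic programming on states augmented with accumulated reward. For scalar returns, Chen et al. (2024) give regret bounds for Lipschitz risk measures, Chávez and Li (2026) give sample bounds for static risk measures, and Lazzati and Metelli (2025) study return distribution matching. For vector rewards, Wu et al. (2021) and Wang (2026) study linear scalarizations. Lin and Zhang (2024) treat reward machines and general non-Markovian rewards. These works do not determine how the reward dimension affects the optimization of a return law.

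Several tools are borrowed. Total variance arguments go back to Azar et al. (2013), and Zhang et al. (2021) use them in horizon-free analyses. The planner uses variance reduction (Sidford et al., 2018) and joint concentration across time steps, as in Zhang et al. (2024). Realizing a target law follows the approachability method of Miryoosefi et al. (2019). The automata combine Maurey's sampling argument (Pisier, 1981) with the merging scheme of Bentley and Saxe (1980). The nested code in the lower bound adapts the relaxed locally correctable codes of Kumar and Mon (2024) and Cohen and Yankovitz (2024).

**Contributions.**

1. We bound the sample complexity of control, uniformly over a class of trajectory utilities, by the memory needed to approximate the class at each scale (Theorem 1).
2. We prove that multivariate distributional control costs at most $\min\{q,\bar H\}^{1-c/2}$ times the evaluation rate, up to logarithms, for every homogeneous kernel (Theorems 2 and 5).
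3. We show that any Lipschitz utility of a vector return can be optimized at the risk-neutral leading rate, with logarithmic dependence on $q$ (Corollary 3).
4. We prove a matching lower bound for energy kernels, which separates control from evaluation by a polynomial factor (Theorem 6).

## 2 Discounted distributional control

Consider finite state and action spaces $\mathcal X,\mathcal A$, and put $Z=|\mathcal X||\mathcal A|$. The reward $R:\mathcal X\times\mathcal A\to[0,1]^q$ is deterministic and known. The transition kernel $P$ is unknown. From a fixed initial state $s_0$, the return is
$$G=\sum_{t\ge0}w_tR(S_t,A_t),\qquad w_t=\gamma^t,\qquad \bar H=\sum_tw_t=(1-\gamma)^{-1}.$$
Policies may use the history and private randomness. Write $\eta_P^\pi$ for the law of $G$ and $\mathcal K(P)$ for the convex set of all such laws. Unless stated otherwise, we observe $n$ independent successors of each state-action pair, with empirical kernel $\hat P$.

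### 2.1 MMD geometry

Let $\psi$ map $\mathbb R^q$ into a Hilbert space, with $\psi(0)=0$, and set $\mathrm{MMD}(\eta,\eta')=\|\int\psi\,d\eta-\int\psi\,d\eta'\|$. As in Kaya and Hashemi (2026), we assume that $d_\kappa(x,y)=\|\psi(x)-\psi(y)\|^2$ is continuous, shift invariant and $c$-homogeneous, with $c\in(0,2)$. The *energy kernel* is $d_\kappa(x,y)=\|x-y\|_2^c$. Define
$$\bar\kappa=\sup_{x,y\in[0,1]^q}d_\kappa(x,y),\qquad D=\sqrt{\bar\kappa}\,\bar H^{c/2},\qquad k_\varepsilon=\min\{q,\ \bar H,\ (D/\varepsilon)^{4/c}\}.$$
Here $D$ bounds the MMD between any two return laws. Every vector of supremum norm one is a difference of two points of $[0,1]^q$, so
$$\|\psi(x)-\psi(y)\|\le D\,(\|x-y\|_\infty/\bar H)^{c/2}.\tag{1}$$
Throughout, $\tilde O$ hides constants depending on $c$ and polylogarithmic factors in $Z,q,\bar H,D/\varepsilon$ and $1/\delta$.

### 2.2 Streaming entropy

Let $\mathcal U$ be a class of functions from paths $\tau=(s_0,a_0,\dots,s_{N-1},a_{N-1})$ to $[-1,1]$. Write $v_P(F)=\sup_\pi\mathbb E_P^\pi F$.

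A *$u$-automaton* for $\mathcal U$ has a finite memory set $\mathsf M$. Its initial memory $m_0$ depends on $F\in\mathcal U$. It then computes $m_{t+1}=\phi_t(m_t,s_t,a_t)$ and outputs $o(m_N)$, where the maps $\phi_t$ and $o$ do not depend on $F$. We require $|o(m_N)-F(\tau)|\le u$ for all $F$ and $\tau$. The *streaming entropy* $\mathsf S(u)$ is the least possible value of $\log|\mathsf M|$.

### 2.3 Finite-sample guarantees

**Theorem 1 (Chaining over memory).** *Let $J\ge1$, $u_j=2^{-j}$, $\Gamma\ge\max_{1\le j\le J}u_j^2\mathsf S(u_j)$, $\delta\in(0,1)$ and $\ell=\log(6JNZ/\delta)$. For a universal constant $C$, each of the following holds with probability at least $1-\delta$.*

1. *If $n\ge CJ^2N(\Gamma+\ell)u_J^{-2}$, then $|v_{\hat P}(F)-v_P(F)|\le3u_J$ for all $F\in\mathcal U$.*
2. *If $n\ge C[J^3N(\Gamma+\ell)u_J^{-2}+JN^2\ell]$, the planner (7) gives policies $\hat\pi_F$ with $\mathbb E_P^{\hat\pi_F}F\ge v_P(F)-4u_J$ for all $F\in\mathcal U$.*

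*Proof sketch.* Solve the control problem for the automaton at each accuracy $u_j$. Along a trajectory with regret $g$, the difference of successive value functions has total variance $O(u_j^2+u_jg)$, however long the horizon. This variance multiplies the entropy at that scale, and the term in $g$ is absorbed into the regret. Appendix A gives the full proof. ∎

**Theorem 2 (Multivariate distributional control).** *For $\varepsilon\in(0,D]$ and $\delta\in(0,1)$ there is*
$$n_\varepsilon=\tilde O\bigl(k_\varepsilon^{1-c/2}\,\bar HD^2\varepsilon^{-2}\bigr)\tag{2}$$
*such that each of the following holds with probability at least $1-\delta$.*

1. *If $n\ge n_\varepsilon$, the Hausdorff distance in MMD between $\mathcal K(\hat P)$ and $\mathcal K(P)$ is at most $\varepsilon$.*
2. *Fix any functional $\Phi$ of laws on $[0,\bar H]^q$ that is $1$-Lipschitz in MMD. From $n_\varepsilon+\tilde O(\bar H^2)$ samples per pair, one obtains a policy $\hat\pi$ with $\Phi(\eta_P^{\hat\pi})\ge\sup_\pi\Phi(\eta_P^\pi)-\varepsilon$.*

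*Proof sketch.* The normalized return can be tracked to precision $r$ with $\tilde O(\min\{q,\bar H,r^{-2}\})$ bits. By (1), the resulting relative MMD error is $r^{c/2}$. Bits times squared error is largest at $r=k_\varepsilon^{-1/2}$, where it is of order $k_\varepsilon^{1-c/2}$. The entropy of the test functions obeys the same bound. Theorem 1 then estimates the support function of $\mathcal K(P)$ and supplies near-optimal policies in every direction. A mixture of these policies realizes the best estimated law. Appendix B gives the full proof. ∎

**Corollary 3 (Hölder and Lipschitz utilities).** *Let $c\in(0,2]$ and $0<\varepsilon\le D$, where $D$ is now any constant such that the utility $f$ satisfies $|f(x)-f(y)|\le D(\|x-y\|_\infty/\bar H)^{c/2}$. Then $n_\varepsilon+\tilde O(\bar H^2)$ samples per pair give an $\varepsilon$-optimal policy for $\mathbb Ef(G)$ with probability at least $1-\delta$. If $f$ is $1$-Lipschitz for $\|\cdot\|_\infty$, this number is*
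$$\tilde O(\bar H^3\varepsilon^{-2}+\bar H^2).$$

This covers, for example, the expected worst coordinate $\mathbb E\min_iG_i$.

**Corollary 4 (Asynchronous sampling).** *A guarantee above that uses $n$ samples per pair also holds, with failure probability $2\delta$, after $\tilde O(n/\nu_{\min})$ i.i.d. queries from a law $\nu$ on pairs. It likewise holds after $\tilde O(n/\nu_{\min}+t_{\rm hit})$ steps of a stationary behavior policy whose chain on $\mathcal X\times\mathcal A$ is irreducible, with stationary law $\nu$ and largest expected hitting time $t_{\rm hit}$. Here $\nu_{\min}=\min_{s,a}\nu(s,a)$.*

**Interpretation.** The price of control grows with the dimension until $q$ reaches $\bar H$. From there on, the horizon exponent is $2+c/2$, compared with $1+c$ for evaluation. For the energy distance ($c=1$), these exponents are $5/2$ and $2$. The additive term $\bar H^2$ is dominated whenever $\varepsilon^2\le D^2k_\varepsilon^{1-c/2}/\bar H$.

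*Table 1. Leading terms for small $\varepsilon$, per state for evaluation and per state-action pair for control, omitting logarithms.*

| Work | Task | Samples |
|---|---|---|
| Azar et al. (2013) | control of a scalar mean | $\bar H^3\varepsilon^{-2}$ |
| Kaya and Hashemi (2026) | evaluation in MMD | $\bar\kappa\bar H^{1+c}\varepsilon^{-2}$ |
| Corollary 3 | control of a Lipschitz utility, any $q$ | $\bar H^3\varepsilon^{-2}$ |
| Theorems 2 and 6 | control in MMD | $\min\{q,\bar H\}^{1-c/2}\,\bar\kappa\bar H^{1+c}\varepsilon^{-2}$ |

## 3 Undiscounted fixed-horizon distributional control

Now let $w_t=\mathbf 1\{t<H\}$ and $\bar H=H$, with a transition kernel that does not depend on time. We also allow episodic sampling: independent episodes of length $H$ under a behavior policy, with average state-action occupancy $\nu$ and with the last successor recorded.

**Theorem 5 (Fixed horizon).** *Theorem 2 and Corollaries 3 and 4 hold for fixed-horizon returns. Under episodic sampling, $\tilde O((n+H)/\nu_{\min})$ transitions replace $n$ samples per pair.*

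Appendix B treats both kinds of return together.

## 4 Minimax lower bounds

An estimator is any function of the samples and of independent randomness.

**Theorem 6 (Lower bounds).** *For the energy kernel with exponent $c\in(0,2)$, there is a constant $C_c$ with the following property. Let $q\ge1$, $\bar H\ge C_c$ and $\varepsilon\le D/C_c$, with discounted or fixed-horizon returns. Consider either task:*

1. *estimating $\mathcal K(P)$ within Hausdorff distance $\varepsilon$;*
2. *finding an $\varepsilon$-optimal policy for $\mathbb Ef(G)$, for a certain known $f$ such that $\eta\mapsto\int f\,d\eta$ is $1$-Lipschitz in MMD.*

*There is a family of processes with two actions and at most $C_c\bar H^2$ states on which success with probability $0.9$ requires*
$$n\ \ge\ \frac{k_\varepsilon^{1-c/2}\,\bar HD^2}{C_c\,\varepsilon^2\log^{22}(2k_\varepsilon)}.\tag{3}$$
*For $T$ i.i.d. queries and every $\underline\nu\le1/Z$, there is a query law with $\nu_{\min}=\underline\nu$ for which (3) holds with $T\underline\nu$ in place of $n$.*

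*Proof sketch.* The policy writes about $k_\varepsilon$ bits into orthogonal directions of its return. It then waits at a state whose rare exits name a position and a sign. If it wrote that sign at that position, it can erase the word and reach the peak of the utility. Otherwise a code forces a large residual. The peak has height about $Dk_\varepsilon^{-c/4}$. Choosing the word well requires learning about $k_\varepsilon$ biases from about $n/\bar H$ exits. Appendix C gives the full proof. ∎

Since the state space is polynomial in $\bar H$, the factor $k_\varepsilon^{1-c/2}$ cannot be hidden in $\log Z$. Up to logarithms, (2) is therefore the minimax rate for the achievable set at every accuracy $\varepsilon\le D/C_c$. It is also the minimax leading term for finding a policy.

## 5 Conclusion

Multivariate distributional control is harder than evaluation by the factor $\min\{q,\bar H\}^{1-c/2}$, and Lipschitz utilities avoid this cost. We do not know whether the additive $\bar H^2$ is necessary for finding a policy. The lower bound is proved for generative and i.i.d. sampling only. The algorithms store their samples, and we make no claim of computational efficiency in high dimension.

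## References

- Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.* 410.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.* 91.
- Bellemare, M. G., Dabney, W., and Rowland, M. (2023). *Distributional Reinforcement Learning*. MIT Press.
- Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I. *J. Algorithms* 1.
- Chávez, C. and Li, Y. (2026). Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795.
- Chen, Y., Zhang, X., Wang, S., and Huang, L. (2024). Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159.
- Cohen, G. and Yankovitz, T. (2024). Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries. *CCC*.
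- Kaya, E. C. and Hashemi, A. (2026). A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866.
- Kumar, V. M. and Mon, G. (2024). Relaxed local correctability from local testing. *STOC*.
- Lazzati, F. and Metelli, A. M. (2025). Imitation learning as return distribution matching. arXiv:2509.12026.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lin, X. and Zhang, X. (2024). Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381.
- Miryoosefi, S., Brantley, K., Daumé III, H., Dudík, M., and Schapire, R. (2019). Reinforcement learning with convex constraints. *NeurIPS*.
- Peng, Y., Zhang, L., and Zhang, Z. (2024). Statistical efficiency of distributional temporal difference learning and Freedman's inequality in Hilbert spaces. arXiv:2403.05811.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
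- Pires, B. Á., et al. (2025). Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Rowland, M., et al. (2024). Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Wang, Y. (2026). Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.
- Wiltzer, H., Farebrother, J., Gretton, A., and Rowland, M. (2024). Foundations of multivariate distributional reinforcement learning. *NeurIPS*.
- Wu, J., Braverman, V., and Yang, L. F. (2021). Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*.
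- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. *COLT*.
- Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

## Appendix A. Chaining along a trajectory

Histories are sequences $h_t=(s_0,a_0,\dots,s_t)$ with $t\le N$, including those of probability zero. For a kernel $Q$ and a function $Y$ of histories, $QY(h_t,a)$ and $\mathrm{Var}_QY(h_t,a)$ denote the mean and variance of $Y(h_t,a,S')$ under $S'\sim Q(\cdot\mid s_t,a)$. Put
$$\varrho=2^{-12},\qquad \lambda_i=\frac{\varrho u_J}{Ju_i^2},\qquad\lambda_j'=\frac{\varrho}{u_j}.$$

### A.1 Deterministic propagation

Fix a kernel $Q$ and a utility with $|F|\le1$. Let $V(h)$ be its optimal value under $Q$ given the history $h$. Let $F_0=0$ and $|F_j-F|\le u_j$. Put $U^0=\xi^0=0$. For $1\le j\le J$, suppose that $U^j=F_j$ at time $N$ and that, at earlier times,
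$$U^j(h)=\max_a\Bigl\{\sum_{i=1}^jQW^i(h,a)+\xi^j(h,a)\Bigr\},\tag{4}$$
where $W^i$ is $U^i-U^{i-1}$ clipped to $[-6u_i,6u_i]$.

**Lemma A.1.** *Suppose that for every $j\ge1$, every $t$ and every path,*
$$\sum_{t'\ge t}|\xi^j|\le\frac{u_j}8+\sum_{i=1}^j\lambda_i\sum_{t'\ge t}\mathrm{Var}_QW^i+\lambda'_j\sum_{t'\ge t}\mathrm{Var}_QW^j,\tag{5}$$
*with summands evaluated at $(h_{t'},a_{t'})$ for $t'<N$. Then $|U^j-V|\le2u_j$ everywhere, and a policy attaining the maximum in (4) is $4u_j$-optimal for $F$ under $Q$.*

*Proof.* For a deterministic policy started at $h_t$, write $\mathbb E$ for expectation under $Q$ and $g=V(h_t)-\mathbb EF\ge0$. We prove by backward induction on $t$ that, for all $j$, histories and policies,
$$\text{(a)}\ \ |U^j(h_t)-V(h_t)|\le2u_j,\qquad\text{(b)}\ \ \mathbb E\sum_{t'\ge t}|\xi^j|\le\frac{u_j+g}4.$$
Both hold if $t=N$ or $j=0$. Assume that they hold at all times after $t$.

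By (a), clipping is inactive after time $t$, so $\sum_{i\le j}W^i=U^j$ there. Hence, from time $t$ on, the drift $d^j(h,a)=U^j(h)-QU^j(h,a)$ satisfies $d^j\ge\xi^j$, with equality at maximizing actions. In particular, $|d^j|\le d^j+2|\xi^j|$.

We first bound the total drift. Since $\mathbb EV(h_{t+1})\le V(h_t)$, the expected regret from time $t+1$ is at most $g$. Telescoping and (a) give
$$\mathbb E\sum_{t'>t}d^j=\mathbb E[U^j(h_{t+1})-F_j]\le g+3u_j.$$
Together with (b) at time $t+1$, this yields
$$A_j:=\mathbb E\sum_{t'>t}|d^j|\le\tfrac32g+\tfrac72u_j.$$

Next, we bound the total variance. After time $t$ we have $W^i-QW^i=d^i-d^{i-1}$. Since $|W^i|\le6u_i$,
$$\begin{aligned}\mathbb E\sum_{t'\ge t}\mathrm{Var}_QW^i&\le\mathbb E\,W^i(h_N)^2+\mathbb E\sum_{t<t'<N}\bigl[(W^i)^2-(QW^i)^2\bigr]\\&\le36u_i^2+12u_i(A_i+A_{i-1})\le162u_i^2+36u_ig.\end{aligned}\tag{6}$$
The expectation of the right side of (5) is therefore at most $u_j/8+324\varrho u_j+72\varrho g$. This proves (b) at time $t$.

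Finally, $U^j(h_t)=\mathbb E[F_j+\sum_{t'\ge t}d^j]$ for every policy. An optimal policy has $g=0$ and gives $U^j(h_t)\ge V(h_t)-\frac54u_j$. A policy maximizing (4) gives $U^j(h_t)\le V(h_t)+\frac54u_j-\frac34g$. These inequalities prove (a) and show that the latter policy has $g\le\frac{10}3u_j$. ∎

### A.2 Proof of Theorem 1

Fix a $u_j$-automaton of minimal size for each $j$, and let $F_j$ be its output when initialized with $F$. The joint memory $\mathbf m^j_t$ of the first $j$ automata takes at most $e^{b_j}$ values, where $b_j=2\Gamma u_j^{-2}$. Set $x_i=b_i+\ell$ and
$$n_1=\bigl\lceil16NJ^2(2\Gamma+\ell)/(\varrho u_J^2)\bigr\rceil,\qquad n_2=\bigl\lceil32(\Gamma u_J^{-2}+N\ell)/\varrho\bigr\rceil.$$
Then $N\sum_{i\le J}x_i/(\lambda_in_1)\le u_J/16$.

*Part 1.* Let $n\ge n_1$, and let $U^j$ be the optimal value of $F_j$ under the true kernel $P$. Since $|U^j-U^{j-1}|\le3u_j$, equation (4) holds with $Q=\hat P$ and $\xi^j=\sum_{i\le j}(P-\hat P)W^i$. As $F$ and the history vary, $s'\mapsto W^i(h_t,a,s')$ ranges over at most $Ne^{b_i}$ deterministic functions, indexed by $t$ and $\mathbf m^i_{t+1}$.

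We use Theorem 1 of Audibert et al. (2009). For $n$ i.i.d. variables in an interval of length $b$, with empirical variance $\hat\sigma^2$, the error of the sample mean is at most $\sqrt{2\hat\sigma^2x/n}+3bx/n$ with probability at least $1-3e^{-x}$. Take $b=12u_i$ and $x=x_i$, and note that $\lambda_iu_i\le\varrho$. A union bound gives, with probability at least $1-\delta$,
$$|(\hat P-P)W^i|\le\lambda_i\mathrm{Var}_{\hat P}W^i+\frac{x_i}{\lambda_in}$$
for all $i$, utilities, histories and actions. Summing proves (5). Lemma A.1 gives $|U^J(s_0)-v_{\hat P}(F)|\le2u_J$, and $|U^J(s_0)-v_P(F)|\le u_J$ because $|F_J-F|\le u_J$.

*Part 2.* Split the samples into independent empirical kernels $\hat P^j$, with $n_1$ samples per pair, and $\hat P^{j,t}$ for $t<N$, with $n_2$ samples per pair. This uses $Jn_1+JNn_2$ samples per pair. For $j=1,\dots,J$ in turn, set $U^j=F_j$ at time $N$ and compute backward
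$$U^j(h_t)=\max_a\Bigl\{\sum_{i<j}\hat P^iW^i(h_t,a)+\hat P^{j,t}W^j(h_t,a)\Bigr\},\tag{7}$$
with $W^i$ clipped as before. Let $\hat\pi_F$ attain the maximum at level $J$. This is (4) with $Q=P$ and
$$\xi^j=\sum_{i<j}(\hat P^i-P)W^i+(\hat P^{j,t}-P)W^j.$$
By induction, $U^j(h_t)$ depends on $(F,h_t)$ only through $(t,s_t,\mathbf m_t^j)$.

Let $\bar Y$ be the average of $n'$ i.i.d. centered variables of variance $\sigma^2$, bounded in absolute value by $1/\lambda$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E\exp\{\lambda n'(|\bar Y|-\lambda\sigma^2)\}\le2.\tag{8}$$
The table $W^i$ is independent of $\hat P^i$. By (8) and the same union bound as in Part 1, with probability at least $1-\delta/2$ we have everywhere
$$|(\hat P^i-P)W^i|\le\lambda_i\mathrm{Var}_PW^i+\frac{x_i}{\lambda_in_1}.$$

For the remaining term, fix $j$, an initial memory $\mathbf m^j_0$, a path and a time $t$. Condition on the samples of all lower levels, and reveal $\hat P^{j,N-1},\dots,\hat P^{j,t}$ in this order. The values of $W^j$ at time $t'+1$ are known before $\hat P^{j,t'}$ is revealed. Repeated use of (8), followed by Markov's inequality, shows that with probability at least $1-e^{-x}$,
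$$\sum_{t'\ge t}|(\hat P^{j,t'}-P)W^j|\le\lambda_j'\sum_{t'\ge t}\mathrm{Var}_PW^j+\frac{N\log2+x}{\lambda'_jn_2}.$$
Take $x=b_j+N\log Z+\log(2JN/\delta)$. The inequality then holds for all choices simultaneously with probability at least $1-\delta/2$. Its last term is at most $(b_j+2N\ell)/(\lambda_j'n_2)\le u_j/16$. Thus (5) holds for every $F$, and Lemma A.1 completes the proof. ∎

## Appendix B. Analysis of multivariate control

Write $\theta=c/2$, and choose $J$ with $\varepsilon/(36D)<u_J\le\varepsilon/(18D)$. Let $N=H$ for a fixed horizon and $N=\lceil J\bar H/\theta\rceil$ under discounting. Define
$$X(\tau)=\bar H^{-1}\sum_{t<N}w_tR(s_t,a_t),\qquad\varphi(x)=\psi(\bar Hx)/D.$$
By (1), $\|\varphi(x)-\varphi(y)\|\le\|x-y\|_\infty^\theta$. In particular $\|\varphi(X)\|\le1$. Under discounting $\gamma^{N\theta}\le u_J$, so in both settings
$$\|\varphi(G/\bar H)-\varphi(X)\|\le u_J.\tag{9}$$
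Below, $\Lambda$ denotes a factor $\tilde O(1)$ that may change from line to line.

### B.1 Tracking the return

**Lemma B.1.** *Let $r\in(0,1]$ with $\log(1/r)=\tilde O(1)$, and put $k(r)=\min\{q,\bar H,r^{-2}\}$. In the supremum norm:*

1. *every $r$-separated set of values of $X$ has log-cardinality at most $\Lambda k(r)$;*
2. *an automaton with $\log|\mathsf M|\le\Lambda k(r)$ computes a vector $\tilde X$ within $r$ of $X$ on every path.*

*Proof.* There are at most $Z^N$ paths, and an automaton can store the path. This gives both bounds with $\Lambda\bar H$.

Let $\mathcal R$ be the convex hull of $0$ and the reward vectors. It contains $X$ and each $w_tR(s_t,a_t)$. For $\rho\le1$ it has a $\rho$-net $\mathcal N_\rho\subset\mathcal R$ with
$$\log|\mathcal N_\rho|\le\min\bigl\{q\log(2/\rho),\ \lceil\rho^{-2}\log(2q)\rceil\log(Z+1)\bigr\}.$$
The first bound comes from partitioning the cube. For the second, write a point of $\mathcal R$ as the mean of a random vertex and average $m=\lceil\rho^{-2}\log(2q)\rceil$ independent copies. By Hoeffding's inequality, the average is farther than $\rho$ from the point with probability at most $2qe^{-2m\rho^2}<1$. So these averages form a net. Taking $\rho=r/3$ proves the first claim.

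For the second claim, use $L_0=\lfloor\log_2N\rfloor+1$ registers, each empty or holding a net point. Round each input $w_tR(s_t,a_t)$ to the net and insert it into register $0$. When a point is inserted into an occupied register $l$, empty that register, round the midpoint of the two points to the net, and insert it into register $l+1$.

By induction, an occupied register $l$ is within $(l+1)\rho$ of the average of the $2^l$ inputs it represents. Weight register $l$ by $2^l/\bar H$ and sum. The error is at most $NL_0\rho/\bar H$, and the log-size is at most $L_0\log(|\mathcal N_\rho|+1)$. Take $\rho=r\bar H/(NL_0)$. ∎

### B.2 Streaming entropy of the MMD ball

We use two classical inequalities (Ledoux and Talagrand, 1991, Chapters 3 and 11). Let $\mathcal T$ be a finite subset of a Euclidean unit ball, with covering numbers $\mathcal N(\mathcal T,v)$. Let $\mathsf g$ be a standard Gaussian vector and $\mathsf w=\mathbb E\max_{y\in\mathcal T}|\langle\mathsf g,y\rangle|$.

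- *Dudley's inequality:* $\mathsf w\le C\bigl(1+\int_0^1\sqrt{\log\mathcal N(\mathcal T,v)}\,dv\bigr)$.
- *The dual Sudakov inequality of Pajor and Tomczak-Jaegermann:* the unit ball has a $v$-net of log-cardinality at most $C\mathsf w^2/v^2$ for the seminorm $\max_{y\in\mathcal T}|\langle\cdot,y\rangle|$.

**Lemma B.2.** *For the class $\mathcal U=\{F_f=\langle f,\varphi(X)\rangle:\|f\|\le1\}$, one may take $\Gamma=\tilde O(k_\varepsilon^{1-\theta})$. The same holds for the single function $F=(f(\bar HX)-f(0))/D$ in the setting of Corollary 3.*

*Proof.* Fix $u\in[u_J,1/2]$. Put $r=\frac13(u/2)^{1/\theta}$ and $k=k(r)$, so that $k=O(k_\varepsilon)$. Let $\mathcal G$ be a maximal $r$-separated set of values of $X$. Run the automaton of Lemma B.1, and let $y\in\mathcal G$ be nearest to $\tilde X$. Then $\|y-X\|_\infty\le3r$, so replacing $X$ by $y$ changes the utility by at most $u/2$. Since $k\le r^{-2}$, we have $u^2k\le36k^{1-\theta}$. This proves the claim for a single utility, including $\theta=1$.

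For the MMD ball, take $\mathcal T=\varphi(\mathcal G)$ and work in its span. Lemma B.1 gives $\log\mathcal N(\mathcal T,v)\le\Lambda\min\{k,v^{-2/\theta}\}$. Splitting the integral at $k^{-\theta/2}$,
$$\int_0^1\min\{\sqrt k,v^{-1/\theta}\}\,dv\le\frac{k^{(1-\theta)/2}}{1-\theta}.$$
Hence $\mathsf w^2\le\Lambda k^{1-\theta}$, and there is a $u/2$-net of log-cardinality at most $\Lambda k^{1-\theta}u^{-2}$. Let the automaton also store a net point $f'$ for $f$, and output $\langle f',\varphi(y)\rangle$. Its error is at most $u$, so $u^2\mathsf S(u)\le\Lambda k^{1-\theta}$. ∎

### B.3 Proofs of Theorems 2 and 5 and the corollaries

Write $u=u_J$, and apply each part of Theorem 1 with failure probability $\delta/3$.

*The achievable set.* The set $\mathcal M(P)=\{\mathbb E^\pi_P\varphi(X)\}$ is compact and convex, with support function $f\mapsto v_P(F_f)$. The Hausdorff distance between two such sets is the largest difference of their support functions on the unit ball. By Theorem 1(1) and Lemma B.2, $\mathcal M(\hat P)$ and $\mathcal M(P)$ are within $3u$. By (9), $\mathcal K(\hat P)$ and $\mathcal K(P)$ are within $5uD\le\varepsilon$.

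*The policy.* Choose $\eta^\circ\in\mathcal K(\hat P)$ whose objective is within $uD$ of the supremum over that set. Then
$$\Phi(\eta^\circ)\ge\sup_{\mathcal K(P)}\Phi-6uD.$$
The vector $y^\circ=D^{-1}\int\psi\,d\eta^\circ$ has norm at most one and lies within $4u$ of $\mathcal M(P)$.

Run the planner of Theorem 1(2) on a second batch of samples. Let $m=\lceil8u^{-2}\log(12/\delta)\rceil$, and reserve a third batch of $mN$ samples per pair. Start from $f_1=0$. In round $i\le m$, let $\pi_i$ be the planner's policy for $F_{f_i}$. Simulate one path $\tau_i$ of $\pi_i$ from unused samples of the third batch, and set
$$Y_i=\varphi(X(\tau_i)),\qquad f_{i+1}=\mathrm{proj}_{\|f\|\le1}\Bigl(f_i+\frac{y^\circ-Y_i}{2\sqrt m}\Bigr).$$
Expanding $\|f_{i+1}-f\|^2$ and telescoping gives $\sum_i\langle f-f_i,y^\circ-Y_i\rangle\le2\sqrt m$ for all $\|f\|\le1$.

Let $y_i=\mathbb E_P^{\pi_i}\varphi(X)$. This is the mean of $Y_i$ given the first two batches and the earlier rounds. Since $\pi_i$ is $4u$-optimal, $\langle f_i,y^\circ-y_i\rangle\le8u$. Taking the supremum over $f$,
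$$\Bigl\|y^\circ-\frac1m\sum_iy_i\Bigr\|\le8u+\frac2{\sqrt m}+\Bigl|\frac1m\sum_i\langle f_i,y_i-Y_i\rangle\Bigr|+\Bigl\|\frac1m\sum_i(Y_i-y_i)\Bigr\|.$$
A sum of $m$ Hilbert-space martingale differences of norm at most $2$ exceeds $mu$ in norm with probability at most $2e^{-mu^2/8}$ (Pinelis, 1994, Theorem 3.5). So the right side is at most $11u$ with probability at least $1-\delta/3$.

Let $\hat\pi$ draw one $\pi_i$ uniformly at the start, follow it, and act arbitrarily after time $N$. By (9), its return law is within $12uD$ of $\eta^\circ$. Its suboptimality is therefore at most $18uD\le\varepsilon$. The three batches use $\tilde O(k_\varepsilon^{1-\theta}\bar Hu^{-2}+\bar H^2)$ samples per pair.

*Corollary 3.* Apply Theorem 1(2) to the single function in Lemma B.2. Including truncation, the loss is at most $6uD$.

*Other sampling models.* Attach to each pair an infinite i.i.d. list of successors, and generate the data by consuming these lists in order. The guarantees concern the first $n$ entries of each list, so it suffices to bound the time needed to observe them. From any start, the expected number of transitions needed for one given pair is at most:

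- $n/\nu_{\min}$ for i.i.d. queries;
- $t_{\rm hit}+n/\nu_{\min}$ on a trajectory, since the mean return time to $(s,a)$ is $1/\nu(s,a)$;
- $(n+H)/\nu_{\min}$ for episodes, by Wald's identity, since an episode contributes at most $H$ visits and $H\nu(s,a)$ on average.

A block of twice this length, rounded up to whole steps or episodes, succeeds with conditional probability at least $1/2$. After $\lceil\log_2(Z/\delta)\rceil$ blocks, all pairs have succeeded with probability at least $1-\delta$. ∎

## Appendix C. Minimax lower bounds

Here $\theta=c/2$ and $D=(\sqrt q\,\bar H)^\theta$. The symbol $\gtrsim$ hides constants depending only on $c$.

### C.1 A localized utility

**Lemma C.1.** *Let $\chi(\zeta)=\theta\int_1^\infty e^{-s\zeta}s^{-1-\theta}ds$. There is $a_c>0$, independent of $q$, such that for all $\sigma>0$ and $y_0\in\mathbb R^q$, the function*
$$f(y)=B\chi(\|y-y_0\|_2^2/\sigma^2),\qquad B=a_c\sigma^\theta,$$
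*satisfies $|\int f\,d(\eta-\eta')|\le\mathrm{MMD}(\eta,\eta')$ for all compactly supported laws $\eta,\eta'$.*

*Proof.* Define $C_\theta>0$ by $x^\theta=2C_\theta\int_0^\infty(1-e^{-tx})t^{-1-\theta}dt$. For $\mu=\eta-\eta'$,
$$\mathrm{MMD}^2=-\tfrac12\iint\|x-y\|_2^c\,d\mu\,d\mu=C_\theta\int_0^\infty\Bigl[\iint e^{-t\|x-y\|_2^2}d\mu\,d\mu\Bigr]t^{-1-\theta}dt.$$
The bracket is nonnegative. Hence $\mathrm{MMD}^2\ge\iint\kappa_\sigma\,d\mu\,d\mu$ for the positive definite kernel
$$\kappa_\sigma(x,y)=C_\theta\int_{\sigma^{-2}}^\infty e^{-t\|x-y\|_2^2}t^{-1-\theta}dt.$$
With $a_c=(C_\theta/\theta)^{1/2}$, we have $\kappa_\sigma(y_0,y_0)=B^2$ and $f=\kappa_\sigma(y_0,\cdot)/B$. The Cauchy–Schwarz inequality gives the claim. ∎

The function $\chi$ is continuous and decreasing, with $\chi(0)=1$ and $\chi(3)\le e^{-3}<0.05$. Fix $\zeta_c\in(0,1]$ with $\chi(\zeta_c)\ge0.9$.

### C.2 A nested code

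Let $K=2^r$ with $r\ge0$, and call $0,\dots,K-1$ *positions*. Let $b$ be the least power of two with $b\ge2(r+2)^2$, and put $\alpha=2^{-9}/b$. A *level* is an integer $j$ with $b\le2^j<K$. There are at most $r$ levels.

**Lemma C.2.** *For each level $j$, a set of size $2^j$ has $r+2$ partitions, each with at most $2^j/b$ cells, with the following property. For every subset $E$ with $|E|\le2\alpha2^j$, one of the partitions has at least $|E|/2$ cells that meet $E$ in exactly one point.*

*Proof.* For each partition, assign the points independently and uniformly to $2^j/b$ cells. Fix $E$ of size $e\ge1$ and reveal its assignments in order. Each point lands in the cell of an earlier point with conditional probability at most $2\alpha b=2^{-8}$. The probability of at least $e/4$ such collisions is at most $2^e2^{-2e}=2^{-e}$. With fewer collisions, at least $e/2$ points of $E$ are alone in their cells. So all partitions fail for some $E$ with probability at most $\sum_{e\ge1}K^e2^{-e(r+2)}<1$. ∎

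Place these partitions in every dyadic block of $2^j$ positions, at every level $j$. Let $\mathcal C\subseteq\{\pm1\}^K$ be the group of words whose product over every cell is $+1$. There are at most $r(r+2)K/b\le K/2$ constraints. By linear algebra over $\mathbb F_2$, there is a set $I$ of at least $K/2$ positions on which $\mathcal C$ takes every sign pattern.

### C.3 The instances

We use *channels* $(0,z)$ and $(j,l,z)$, where $z$ is a position, $j$ a level and $1\le l\le r+2$. Their number is $M\le K(r+1)^2$. Let $q'$ be the largest power of two not exceeding $q$, and set
$$\vartheta=\frac{\sqrt{\zeta_c\alpha/12}}{r+1},\qquad L=\Bigl\lfloor\frac{\vartheta\bar H}{4M}\Bigr\rfloor,\qquad p=\frac{12}{\vartheta\bar H},\qquad\sigma^2=\frac{q'L^2\alpha K}{48}.$$
Take $f$ and $B$ from Lemma C.1 with $y_0=\frac{\bar H}2\mathbf 1$, and put $\Delta=10\varepsilon/B$. We assume for now that
$$M\le q',\qquad\vartheta\bar H\ge12M,\qquad\Delta\le\tfrac12.\tag{10}$$

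Assign to the channels $\mu$ orthogonal vectors $e_\mu\in\{-1,0,1\}^q$ of squared norm $q'$, using rows of a Hadamard matrix padded with zeros. To *write* a sign $\varsigma$ to channel $\mu$ is to spend $L$ steps with reward $\frac12(\mathbf 1+\varsigma e_\mu)$. All other steps have reward $\frac12\mathbf 1$. Thus
$$G=y_0+\tfrac12\sum_\mu g_\mu e_\mu,\qquad\frac{\|G-y_0\|_2^2}{\sigma^2}=\frac{12\|g\|_2^2}{L^2\alpha K},\tag{11}$$
where $g_\mu$ is the signed sum of the weights $w_t$ spent on channel $\mu$.

For $\omega\in\{\pm1\}^I$, the process $P_\omega$ has three phases, followed by an absorbing state.

1. **Commit.** For each position $z$, the policy chooses a sign $x_z$, which is written to $(0,z)$.
2. **Challenge.** The process enters a single hub state. Under either action it stays with probability $1-p$. It exits to $(i,\beta)\in I\times\{\pm1\}$ with probability $p(1+\Delta\omega_i\beta)/(2|I|)$.
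3. **Open.** Let $\mathcal B_j$ be the dyadic block of size $2^j$ containing $i$. For $z\in\mathcal B_j$, the *$(j,l)$-copies* of $z$ are the $K/2^j$ channels $(j,l,z')$ with $z'\equiv z\pmod{2^j}$.
   - For each position $z$, the policy chooses $y_z$, except that $y_i=\beta$ is forced. The process writes $-y_z$ to $(0,z)$ and $y_z$ to all copies of $z$.
   - For each $(j,l)$, the process then runs through $\mathcal B_j$ cell by cell in the $l$th partition. The policy chooses signs $y^{j,l}_z$, except that the last sign in each cell is forced to make the product $+1$. The process writes $-y_z^{j,l}$ to the $(j,l)$-copies of $z$.

Each sign is chosen by the action at the first step of its first write. A state records the phase, a clock within the first or third phase, the current sign, a running product and, in the third phase, $(i,\beta)$. Every channel is written twice, so writing takes $2ML\le\vartheta\bar H/2$ steps. Hence $O(KML)=O(\bar H^2)$ states suffice. The word $x$ is not part of the state.

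Call the choices in the third phase an *opening* of $(i,\beta)$. A *conflict* is a channel whose two writes have the same sign.

**Lemma C.3.**

1. *If $x\in\mathcal C$, then $(i,x_i)$ has an opening without conflicts.*
2. *For any $x\in\{\pm1\}^K$ and $i\in I$, at most one sign $\beta$ has an opening with at most $\alpha K/4$ conflicts.*

*Proof.* For the first claim, take $y=x$ and let each $y^{j,l}$ be the restriction of $x$.

For the second, suppose that both signs have such openings, with words $y$ and $\tilde y$. The set $E=\{z:y_z\ne\tilde y_z\}$ contains $i$. The channels $(0,z)$ show that $|E|\le\alpha K$.

Suppose that $|E\cap\mathcal B_{j+1}|\le\alpha2^{j+1}$ for a level $j$. Lemma C.2 gives a partition $l$ with at least $|E\cap\mathcal B_j|/2$ cells on which $y$ and $\tilde y$ have different products. On each such cell, $y$ differs from $y^{j,l}$ or $\tilde y$ differs from $\tilde y^{j,l}$. Each differing position causes $K/2^j$ conflicts, so there are at most $\alpha2^j/2$ such cells. Hence $|E\cap\mathcal B_j|\le\alpha2^j$.

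Descending to the block of size $\min\{b,K\}$, we find that it contains at most $\alpha b<1$ points of $E$. This contradicts $i\in E$. ∎

### C.4 Proof of Theorem 6

*Values.* Let $v_x(i,\beta)\in[0,B]$ be the best expected utility after committing $x$, given the exit $(i,\beta)$. The expectation is over the time spent at the hub, which is independent of the exit and whose law does not depend on $\omega$.

With probability at least $1-e^{-3}>0.95$, this time is at most $\vartheta\bar H/2$. All writes then occur before time $\vartheta\bar H$, where $w_t\in[1-\vartheta,1]$. On this event a conflict has $|g_\mu|\ge L$, and every other channel has $|g_\mu|\le\vartheta L$. The ratio in (11) is thus at most $\zeta_c$ without conflicts, and at least $3$ with more than $\alpha K/4$ conflicts. Lemma C.3 gives
$$v_x(i,x_i)\ge0.8B\quad(x\in\mathcal C),\qquad\min_\beta v_x(i,\beta)\le0.1B\quad(\text{all }x).\tag{12}$$

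Let $m_x$ be the average of $v_x$ over $I\times\{\pm1\}$, and let $a_x(i)=\frac12[v_x(i,1)-v_x(i,-1)]$. The best value after committing $x$ is
$$\mathcal J_\omega(x)=m_x+\frac\Delta{|I|}\sum_{i\in I}\omega_ia_x(i).\tag{13}$$
We show that a successful estimator for either task yields a vector $\hat a\in[-1,1]^I$, computed without knowledge of $\omega$, such that
$$\frac1{|I|}\sum_i\omega_i\hat a_i\ge0.4.\tag{14}$$

*Finding a policy.* Let $x^*$ maximize $m_x$, with maximum $m^*$. By (12), $m^*\ge0.4B$, and the average of $|a_{x^*}(i)|$ is at least $m^*-0.1B\ge0.3B$.

Multiplying the commitment and an opening by a codeword $x'$ gives an opening of $(i,\beta x_i')$. This preserves the timing and only changes the signs of some $g_\mu$. Hence $m_{xx'}=m_x$ and $a_{xx'}(i)=x_i'a_x(i)$. Choosing $x'$ with $\omega_ix'_ia_{x^*}(i)\ge0$ for all $i\in I$ shows that the optimal value is at least $m^*+0.3B\Delta$.

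The law of a policy's commitment does not depend on $\omega$. Put $\hat a_i=(2/B)\,\mathbb E\,a_x(i)$ under this law. The value of the policy is at most $m^*+\frac{B\Delta}{2|I|}\sum_i\omega_i\hat a_i$. Since $\varepsilon=0.1B\Delta$, an $\varepsilon$-optimal policy satisfies (14).

*Estimating the set.* Start the process at the hub. For $x\in\mathcal C$, let $f_x(y)=f(y+\frac L2\sum_zx_ze_{(0,z)})$. Lemma C.1 applies to this translate, and the translation plays the role of the commitment. So (12) and (13) hold for the optimal value of $f_x$, and $x_ia_x(i)\ge0.35B$.

Choose $\hat\omega$ with $\mathcal K(P_{\hat\omega})$ nearest to the estimate. On success, this set is within $2\varepsilon$ of $\mathcal K(P_\omega)$. Take $x\in\mathcal C$ equal to $\omega$ on $I$. Then
$$2\varepsilon\ge\mathcal J_\omega(x)-\mathcal J_{\hat\omega}(x)\ge7\varepsilon\,\frac{|\{i:\hat\omega_i\ne\omega_i\}|}{|I|}.$$
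So $\hat a=\hat\omega$ satisfies (14).

*Information.* Let $\omega$ be uniform. Success with probability $0.9$ makes the expected left side of (14) at least $0.9\cdot0.4-0.1=0.26$. Flipping $\omega_i$ changes only the hub transitions, each by Kullback–Leibler divergence
$$\frac{p\Delta}{|I|}\log\frac{1+\Delta}{1-\Delta}\le\frac{3p\Delta^2}{|I|}.$$
There are $2n$ hub samples. By Pinsker's inequality, $\mathbb E[\omega_i\hat a_i]\le(3np\Delta^2/|I|)^{1/2}$. Therefore
$$n\ge\frac{|I|}{45p\Delta^2}\gtrsim\frac{K\vartheta\bar HB^2}{\varepsilon^2}.\tag{15}$$
For i.i.d. queries, give each hub action mass $\underline\nu$ and spread the rest uniformly over the other pairs. The expected number of hub samples is $2T\underline\nu$, and the same calculation applies.

*Choice of $K$.* We have $\alpha,\vartheta\gtrsim(r+2)^{-2}$. The second condition in (10) gives $L\ge\vartheta\bar H/(8M)$, and hence
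$$\sigma\gtrsim\frac{\sqrt q\,\bar H}{\sqrt K(r+2)^5},\qquad B\gtrsim D\,\bigl[K(r+2)^{10}\bigr]^{-c/4}.\tag{16}$$
Let $K$ be the largest power of two with $C_0K(r+2)^{10}\le k_\varepsilon$, where $C_0$ is a sufficiently large constant depending on $c$. The three terms defining $k_\varepsilon$ then give the three conditions in (10). If no such $K$ exists, take $K=1$. In that case $M=1$, and (10) follows from $\bar H\ge C_c$ and $\varepsilon\le D/C_c$.

In both cases $K\gtrsim k_\varepsilon/\log^{10}(2k_\varepsilon)$. Substituting (16) into (15) gives
$$n\gtrsim\frac{K^{1-c/2}\bar HD^2}{\varepsilon^2(r+2)^{12}}\gtrsim\frac{k_\varepsilon^{1-c/2}\bar HD^2}{\varepsilon^2\log^{22}(2k_\varepsilon)},$$
which is (3). ∎
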